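\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The moving average order of a sampled\\ continuous-time ARMA process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A CARMA$(p,q)$ process observed at spacing $\Delta$ satisfies ARMA equations whose moving average part has order at most $p-1$. Brockwell, Ferrazzano and Kl\"uppelberg showed that the order equals $p-1$ once $\Delta$ is small enough. We study how far this conclusion extends over the processes whose poles and zeroes have modulus at most $R$. If $q\ge1$ or $p$ is even, it holds for all of them if and only if $R\Delta$ does not exceed an explicit constant, which is of order $p^{-1/2}$ when $p-q$ is fixed. For larger $\Delta$ there is a transition at the Nyquist frequency. If $R\Delta$ is fixed and less than $\pi$, the order is at least $p-O(p^\varepsilon)$ for every $\varepsilon>0$, although a loss proportional to $\log p$ can occur. If $R\Delta=\pi$, then for $q=p-1$ every order from $0$ to $p-1$ occurs.
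\end{abstract}

\section{Introduction}

Let $L$ be a L\'evy process with mean zero and $EL_1^2=\sigma^2\in(0,\infty)$, and let
$$a(z)=\prod_{j=1}^p(z-\lambda_j)=z^p+a_1z^{p-1}+\cdots+a_p,\qquad b(z)=\prod_{j=1}^q(z-\mu_j),\qquad 0\le q<p,$$
be real polynomials without common zeroes, with $\Re\lambda_j<0$ for all $j$. The CARMA$(p,q)$ process $Y$ is the stationary solution of the formal equation $a(D)Y_t=b(D)DL_t$; see \citet{BL09} for the state-space interpretation. We need only its autocovariance function, which is $\gamma_Y(t)=\gamma_+(|t|)$, where
\begin{equation}\label{gamma}
\gamma_+(t)=\sigma^2\sum_\lambda \operatorname{Res}_{z=\lambda}\left(\frac{b(z)b(-z)}{a(z)a(-z)}e^{tz}\right),\qquad t\in\mathbb R,
\end{equation}
and $\lambda$ runs through the distinct zeroes of $a$ \citep[Section~2]{BFK12}. We write
$$d:=p-q,\qquad R_Y:=\max\{|\lambda_1|,\ldots,|\lambda_p|,|\mu_1|,\ldots,|\mu_q|\}.$$

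For $\Delta>0$ put $Y^\Delta_n=Y_{n\Delta}$ and $\phi(x)=\prod_{j=1}^p(1-e^{\lambda_j\Delta}x)$, and let $B$ be the backward shift. The autocovariance function $\gamma_{MA}$ of $\phi(B)Y^\Delta$ vanishes beyond lag $p-1$ \citep[Lemma~2.1]{BL09}. Hence
\begin{equation}\label{arma}
\phi(B)Y^\Delta_n=\theta(B)Z_n,\qquad n\in\mathbb Z,
\end{equation}
where $Z$ is white noise, $\theta(0)=1$, and the degree of $\theta$ is the largest lag at which $\gamma_{MA}$ is non-zero. We call
$$m=m(Y,\Delta):=p-1-\deg\theta$$
the \emph{deficiency} of the sampled sequence. Thus $m+1$ is the difference between the two orders in \eqref{arma}, and it is unaffected by cancellation of common factors. The extreme value $m=p-1$ means that $Y^\Delta$ is a pure autoregression.

\citet[Corollary~3.9 of the arXiv version]{BFK12} proved that, for each fixed $Y$, the deficiency is zero for all sufficiently small $\Delta$. The limiting form of $\theta$ was obtained for all $p-q$ and to higher order by \citet{BFK13}, applied to noise recovery by \citet{FF13}, and extended to multivariate processes by \citet{K15}. Related limit theorems in control theory are due to \citet{AHS84} and \citet{W88}. These limits are taken for a fixed model as $\Delta\downarrow0$, and they do not identify the range of $\Delta$ on which the order is $p-1$. That the order can be smaller is known from work on embedding. In particular, \citet{CT87} studied the embedding of AR(2) processes, and \citet{B95} identified those with complex roots which are sampled CARMA$(2,1)$ processes. See \citet{BL19} for the general sampling and embedding problems. We know of no earlier sharp range for general $(p,q)$, or of earlier bounds on the growth of the deficiency with $p$.

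In Section~\ref{s2} we express the deficiency through the zeroes of a single entire function. In Section~\ref{s3} we find, for $p\ge2$, a constant $t_{p,q}$ such that $m=0$ whenever $R_Y\Delta\le t_{p,q}$. We show that it is best possible if $q\ge1$ or $p$ is even. For example, $t_{2,1}=\pi/2$ and $t_{3,1}=\pi$, while $\sqrt p\,t_{p,p-1}\to1.90\ldots$ as $p\to\infty$. Section~\ref{s4} contains two constructions. The first gives every deficiency from $0$ to $p-1$ with $R_Y\Delta<\pi$. The second gives a deficiency of order $\log p$ with $R_Y\Delta$ below any prescribed positive number. In Section~\ref{s5} we prove that $m=O(p^\varepsilon)$ for every $\varepsilon>0$ when $R_Y\Delta\le r$ and $r<\pi$ is fixed. The constant $\pi$ in the first construction is therefore sharp.

\section{The autocovariances of the filtered sequence}\label{s2}

If $G$ is analytic and zero at infinity, its inverse Laplace transform is the entire function $g(t)=\frac1{2\pi i}\oint G(z)e^{tz}dz$, the integral being taken around a large circle. Under this correspondence $-G'$ gives $tg(t)$, and products give convolutions over $[0,t]$. Define
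\begin{equation}\label{Hh}
H(z):=\frac{\prod_{j=1}^q(z^2-\mu_j^2)}{\prod_{j=1}^p(z^2-\lambda_j^2)}=(-1)^d\frac{b(z)b(-z)}{a(z)a(-z)},\qquad
h(t):=\frac1{2\pi i}\oint H(z)e^{tz}dz.
\end{equation}
The function $h$ is real and odd, and $h(t)\sim t^{2d-1}/(2d-1)!$ as $t\to0$. It depends continuously on the $\lambda_j$ and $\mu_j$, locally uniformly in $t$.

\begin{prop}\label{acv}
Write $\phi(x)\phi(1/x)=\sum_{l=-p}^p\psi_lx^l$. Then
\begin{equation}\label{tri}
\gamma_{MA}(p-k)=(-1)^d\sigma^2\sum_{j=1}^k\psi_{p-k+j}\,h(j\Delta),\qquad k=1,\ldots,p.
\end{equation}
In particular $\gamma_{MA}(p-1)=(-1)^q\sigma^2e^{-a_1\Delta}h(\Delta)$, and $m+1$ is the least positive integer $j$ for which $h(j\Delta)\ne0$.
\end{prop}

\begin{proof}
Since $H$ is even, the residue of $H(z)e^{tz}$ at $-\lambda$ is minus the residue of $H(z)e^{-tz}$ at $\lambda$. By \eqref{gamma}, $\gamma_+(t)-\gamma_+(-t)=(-1)^d\sigma^2h(t)$, so that
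$$\gamma_Y(t)=\gamma_+(t)+(-1)^d\sigma^2h(-t)\mathbf 1_{\{t<0\}}.$$
Insert this into $\gamma_{MA}(n)=\sum_l\psi_l\gamma_Y((n-l)\Delta)$. The filter $\phi(B)$ annihilates the sequence $\gamma_+(n\Delta)$, and the remaining terms give \eqref{tri}. This system is triangular with diagonal coefficient $(-1)^d\sigma^2\psi_p$, where $\psi_p=(-1)^pe^{-a_1\Delta}\neq0$. As $\gamma_{MA}(0)>0$, the last assertion follows.
\end{proof}

\begin{rem}\label{scale}
(i) Multiplying all the $\lambda_j$ and $\mu_j$ by $c>0$ replaces $h(t)$ by $c^{1-2d}h(ct)$. The deficiency therefore depends only on the products $\lambda_j\Delta$ and $\mu_j\Delta$.

(ii) Letting $\Delta\downarrow0$ gives $\gamma_{MA}(p-1)\sim(-1)^q\sigma^2\Delta^{2d-1}/(2d-1)!$, in agreement with Table~1 of \citet{BFK12}.
\end{rem}

\section{The range of $\Delta$ on which the order is $p-1$}\label{s3}

Let $p\ge2$. Put $n=p-1$ if $p$ is odd and $q\ge1$, and $n=p$ otherwise. Let $h_*$ be the inverse Laplace transform of
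$$H_*(z):=\frac{(z^2-1)^q}{z^{2(p-n)}(z^2+1)^n},$$
and define $t_{p,q}$ to be the first positive zero of $h_*$. Such a zero exists. If $q\ge1$, then $\int_0^\infty e^{-t}h_*(t)dt=H_*(1)=0$. If $q=0$, then $h_*$ is a positive multiple of $t^{p-1/2}J_{p-1/2}(t)$, so $t_{p,0}$ is the first positive zero of this Bessel function. (Bessel zeroes also give the critical lengths of certain fixed differential operators; see \citet{CMP17}.) Some values are listed in Table~\ref{tab}.

We shall show that $h>h_*$ on $(0,t_{p,q}]$ whenever $R_Y\le1$. To do so we expand $H/H_*$ in powers of $1/z$ and of $u:=z/(z^2+1)$. Multiplication by $u$ is convolution with a cosine, but it preserves positivity in the cases we need.

\begin{lem}\label{pos}
Let $g_k$ be the inverse Laplace transform of $u^kH_*$. Then $g_k>0$ on $(0,t_{p,q})$ for all $k\ge0$, and $g_k(t_{p,q})>0$ for $k\ge2$. Moreover $h_*'(t_{p,q})<0$.
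\end{lem}

\begin{proof}
Logarithmic differentiation gives
$$-(u^kH_*)'=u^kH_*\left(2(n+k)u-\frac{k-2(p-n)}{z}-\frac{2qz}{z^2-1}\right),$$
and hence
$$2(n+k)g_{k+1}(t)=tg_k(t)+\int_0^t\bigl(k-2(p-n)+2q\cosh(t-s)\bigr)g_k(s)\,ds.$$
The kernel is at least $k$, because $q\ge p-n$. Since $g_0=h_*$ is positive on $(0,t_{p,q})$, the first two assertions follow by induction. Next,
$$-(zH_*)'=H_*\left(2d-1-\frac{2nu}{z}-\frac{2q}{z^2-1}\right),$$
so that
$$th_*'(t)=(2d-1)h_*(t)-2n\int_0^tg_1(s)\,ds-2q\int_0^t\sinh(t-s)h_*(s)\,ds.$$
The right-hand side is negative at $t=t_{p,q}$.
\end{proof}

\begin{thm}\label{threshold}
Let $p\ge2$, $0\le q<p$ and $R>0$.

(a) If $R\Delta\le t_{p,q}$, then the moving average in \eqref{arma} has order $p-1$ for every CARMA$(p,q)$ process with $R_Y\le R$. In fact
\begin{equation}\label{lower}
(-1)^q\gamma_{MA}(p-1)>\sigma^2e^{-a_1\Delta}R^{1-2d}h_*(R\Delta)\ge0.
\end{equation}

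(b) Suppose that $q\ge1$ or that $p$ is even. If $R\Delta>t_{p,q}$, then there is a CARMA$(p,q)$ process with $R_Y\le R$, and with all zeroes of $b$ in the open left half-plane, for which the order is less than $p-1$.
\end{thm}

\begin{proof}
By Remark~\ref{scale} we may take $R=1$.

(a) We claim that, for large $|z|$,
\begin{equation}\label{series}
\frac{H(z)}{H_*(z)}=\sum_{k,l\ge0}c_{kl}\,u^{2k}z^{-2l},\qquad c_{00}=1,\quad c_{kl}\ge0,
\end{equation}
with absolute and uniform convergence. It suffices to write $H/H_*$ as a product of factors of this form.

Arrange the zeroes of $a$ in pairs, each pair being conjugate or real. If $p$ is odd, one real zero is left over. Let $w_1,w_2$ be the squares of the members of a pair. Then $\alpha=2+w_1+w_2$ and $\beta=1-w_1w_2$ are non-negative, and
$$\frac{(z^2+1)^2}{(z^2-w_1)(z^2-w_2)}=\frac1{1-(\alpha+\beta z^{-2})u^2}$$
has the required form. A leftover zero $\lambda$ contributes $1/(1-\lambda^2z^{-2})$ if $n=p-1$, and $(1+z^{-2})/(1-\lambda^2z^{-2})$ if $n=p$. Both have the required form.

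For the zeroes of $b$ put $y=1/(z^2-1)=\sum_{l\ge1}z^{-2l}$. A real zero $\mu$ contributes $(z^2-\mu^2)/(z^2-1)=1+(1-\mu^2)y$, and a conjugate pair contributes $1+2\Re(1-\mu^2)y+|1-\mu^2|^2y^2$. The coefficients are non-negative, and \eqref{series} is proved.

Some $c_{kl}$ with $(k,l)\ne(0,0)$ is positive, since $H_*$ has a pole at $i$ and $H$ does not. The inverse transform of $u^{2k}z^{-2l}H_*$ is the $2l$-fold integral of $g_{2k}$. By Lemma~\ref{pos} it is positive on $(0,t_{p,q}]$ unless $k=l=0$. Termwise integration now gives $h>h_*$ on $(0,t_{p,q}]$, and \eqref{lower} follows from Proposition~\ref{acv}.

(b) Here $n$ is even. For $0<\eta<1$ take
$$a(z)=(z^2+2\eta z+1)^{n/2}(z+\eta)^{p-n},\qquad b(z)=(z+1)^q.$$
These polynomials define a CARMA$(p,q)$ process with $R_Y=1$, and $h\to h_*$ as $\eta\downarrow0$. By Lemma~\ref{pos}, $h_*$ changes sign at $t_{p,q}<\Delta$. So for small $\eta$ the function $h$ has a zero $t'\in(0,\Delta)$. Multiplying all zeroes of $a$ and $b$ by $t'/\Delta$ gives a process with $R_Y<1$ and $h(\Delta)=0$.
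\end{proof}

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|}
\hline
$(p,q)$ & $(2,0)$ & $(2,1)$ & $(3,1)$ & $(3,2)$\\
\hline
$h_*(t)$ & $(\sin t-t\cos t)/2$ & $t\cos t$ & $2\sin t-t-t\cos t$ & $t+2t\cos t-2\sin t$\\
\hline
$t_{p,q}$ & $4.49\ldots$ & $\pi/2$ & $\pi$ & $1.34\ldots$\\
\hline
\end{tabular}
\caption{The largest value of $R\Delta$ which guarantees order $p-1$.}\label{tab}
\end{table}

\begin{cor}\label{asym}
For fixed $d\ge1$ and $p\to\infty$ we have $t_{p,p-d}\sim x_d/\sqrt{2p}$, where $x_d$ is the first positive zero of
$$w_d(x)=\sum_{k=0}^\infty\frac{(-1)^kx^{2k+2d-1}}{k!\,(2k+2d-1)!}.$$
\end{cor}

\begin{proof}
The Laplace transform of $w_d$ is $z^{-2d}e^{-1/z^2}$. It is not decreasing on $(0,\infty)$, so $w_d$ takes negative values and $x_d$ exists. The identity
$$xw_d'(x)=(2d-1)w_d(x)-2\int_0^x(x-s)w_d(s)\,ds$$
shows that $w_d'(x_d)<0$. With $c=\sqrt{2p}$ we have $c^{2d}H_*(cz)\to z^{-2d}e^{-1/z^2}$ uniformly on $|z|=1$. Hence $(c/x)^{2d-1}h_*(x/c)\to x^{1-2d}w_d(x)$ locally uniformly in $\mathbb C$. The limit is positive on $[0,x_d)$ and changes sign at $x_d$, so $ct_{p,p-d}\to x_d$.
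\end{proof}

Numerically $x_1\approx2.690$. In particular, no bound on $R_Y\Delta$ alone guarantees order $p-1$ for all $p$.

\section{Sampled sequences with large deficiency}\label{s4}

Take $\Delta=1$. By Proposition~\ref{acv} we need functions $h$ which vanish at $1,\ldots,m$. Both of our constructions start from the polynomial
\begin{equation}\label{poly}
t\prod_{k=1}^m\left(1-\frac{t^2}{k^2}\right)=\sum_{j=0}^mc_j^*\frac{t^{2j+1}}{(2j+1)!},
\end{equation}
whose Laplace transform is $\sum_{j=0}^mc_j^*z^{-2j-2}$.

\begin{lem}\label{EK}
We have $|c_j^*|\le\pi^{2j}$. The zeroes of $Q^*(w)=\sum_{j=0}^mc_j^*w^{m-j}$ satisfy $|w|<\pi^2$ and $w\notin(-\infty,0]$.
\end{lem}

\begin{proof}
We have $c_j^*=(-1)^j(2j+1)!\,e_j$, where $e_j$ is the $j$th elementary symmetric function of $1,2^{-2},\ldots,m^{-2}$ and $e_{-1}=0$. Let $0\le j<m$. Adjoining a further variable $x>0$ replaces $e_{j+1}/e_j$ by $(e_{j+1}+xe_j)/(e_j+xe_{j-1})$. This is strictly larger, by Newton's inequality $e_j^2>e_{j-1}e_{j+1}$. As $m\to\infty$, the product formula for the sine gives $e_j\to\pi^{2j}/(2j+1)!$. Therefore $|c_{j+1}^*/c_j^*|<\pi^2$, which proves the first assertion.

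The polynomial $(-1)^mQ^*(-w)=\sum_j|c_j^*|w^{m-j}$ has positive coefficients, and so has no zero in $[0,\infty)$. By the Enestr\"om--Kakeya theorem, its zeroes have modulus at most $\max_j|c_{j+1}^*/c_j^*|$.
\end{proof}

\begin{thm}\label{collapse}
Let $a$ be any autoregressive polynomial of degree $p$ as in Section~1, and let $0\le m\le p-1$. For every sufficiently small $\Delta$ there is a CARMA$(p,p-1)$ process $Y$ with autoregressive polynomial $a$ such that
$$R_Y\Delta<\pi\qquad\text{and}\qquad m(Y,\Delta)=m.$$
Its polynomial $b$, which depends on $\Delta$, has all its zeroes in the open left half-plane.
\end{thm}

\begin{proof}
Fix $\nu>0$ with $a(-\nu)\ne0$. We rescale time so that the sampling interval is one, and consider
$$H(z)=\frac{(z^2-\nu^2\Delta^2)^{p-1-m}\,Q(z^2)}{\prod_{j=1}^p(z^2-\lambda_j^2\Delta^2)},\qquad Q(w)=w^m+c_1w^{m-1}+\cdots+c_m.$$
The conditions $h(1)=\cdots=h(m)=0$ form a real linear system for $c_1,\ldots,c_m$ whose coefficients are continuous in $\Delta\ge0$. At $\Delta=0$ its matrix is $(k^{2j+1}/(2j+1)!)_{k,j=1}^m$, which is non-singular, and its solution is $c^*$. For small $\Delta$ it therefore has a solution, and $Q\to Q^*$ as $\Delta\downarrow0$. The corresponding $h$ tends to \eqref{poly}, so $h(m+1)\ne0$ for small $\Delta$.

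For small $\Delta$ the zeroes $w_1,\ldots,w_m$ of $Q$ have the properties stated in Lemma~\ref{EK} and are bounded away from $0$. Using the principal square root, put
$$b(z)=(z+\nu)^{p-1-m}\prod_{j=1}^m\left(z+\sqrt{w_j}/\Delta\right).$$
This polynomial is real and its zeroes have negative real part. For small $\Delta$ it has no zero in common with $a$, and $R_Y\Delta<\pi$. Proposition~\ref{acv} and Remark~\ref{scale} give $m(Y,\Delta)=m$.
\end{proof}

Taking $m=p-1$, we see that $Y^\Delta$ can be exactly an AR$(p)$ sequence although every pole and zero has modulus below the Nyquist frequency $\pi/\Delta$. We next show that the deficiency is unbounded even when all of them are confined to an arbitrarily small fixed fraction of that frequency.

\begin{thm}\label{logthm}
For every $r>0$ there is $C>1$ with the following property. For each $m\ge1$ and $\Delta>0$ there is a CARMA$(p,p-1)$ process with $p\le C^m$, $R_Y\Delta\le r$ and $m(Y,\Delta)\ge m$.
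\end{thm}

\begin{proof}
We may take $\Delta=1$. Put $J=30m$, and let $N$ be the least even integer greater than $\sum_{j=1}^J(50/r^2)^j$. Let $\mathcal C$ be the cube of all $c\in\mathbb R^m$ with $|c_j-c_j^*|\le1$ for all $j$. For $c\in\mathcal C$ put $c_0=1$ and $S_c(v)=\sum_{j=0}^mc_jv^j$.

Since $|c_j|\le2\pi^{2j}$, on $|v|\le1/50$ we have $|S_c-1|\le1/2$, and hence $|S_c^{1/N}-1|\le2^{1/N}-1\le1/N$. Let $P_c$ be the Taylor polynomial of degree $J$ of $S_c^{1/N}$. Its $j$th coefficient, $j\geq1$, has modulus at most $50^j/N$. It follows that $P_c$ has no zero in $|v|\le r^{-2}$, and that $|P_c^N|\le(1+1/N)^N\le e$ on $|v|=1/100$. Thus
\begin{equation}\label{power}
P_c(v)^N=S_c(v)+\sum_{j>J}s_jv^j,\qquad|s_j|\le e\,100^j.
\end{equation}
For $0\le\eta<r$ take
$$a(z)=(z+\eta)^{NJ+1},\qquad b(z)=\bigl(z^{2J}P_c(z^{-2})\bigr)^{N/2}.$$
Both are real and monic, with all zeroes in $|z|<r$. With $h$ as in \eqref{Hh}, let
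$$E_c(t)=\frac{h(t)}t-\sum_{j=0}^mc_j\frac{t^{2j}}{(2j+1)!}.$$
This function is even, vanishes at $0$, and depends continuously on $(c,\eta)$. When $\eta=0$ we have $H(z)=z^{-2}P_c(z^{-2})^N$, so \eqref{power} gives, for $|t|\le m$,
$$|E_c(t)|\le e\sum_{j>J}\frac{(10m)^{2j}}{(2j)!}\le e\sum_{j>J}\left(\frac{5em}{j}\right)^{2j}\le\frac e3\,4^{-J}.$$
By compactness we can fix $\eta>0$ such that $|E_c(t)|\le4^{-J}$ for all $c\in\mathcal C$ and $|t|\le m$.

The polynomial of degree at most $2m$ which interpolates $E_c$ at $-m,\ldots,m$ has the form $\sum_{j=1}^my_j(c)t^{2j}/(2j+1)!$. On $|t|=m$ each Lagrange basis polynomial has modulus at most $(2m)^{2m}/(m!)^2\le(2e)^{2m}$. Cauchy's estimate and the bound $(2j+1)!\le(2m+1)(2m)^{2j}$ give
$$|y_j(c)|\le(2m+1)^2(4e)^{2m}4^{-30m}<1.$$
So $c\mapsto c^*-y(c)$ maps $\mathcal C$ continuously into itself, and by Brouwer's theorem it has a fixed point. For this $c$,
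$$\frac{h(k)}k=\sum_{j=0}^mc_j^*\frac{k^{2j}}{(2j+1)!}=0,\qquad k=1,\ldots,m.$$
Finally cancel any common zeroes of $a$ and $b$, which changes neither $H$ nor $p-q$. The resulting process has deficiency at least $m$, and $p\le NJ+1\le C^m$ for a constant $C$ depending only on $r$.
\end{proof}

\section{The deficiency below the Nyquist frequency}\label{s5}

Our aim in this section is the following bound.

\begin{thm}\label{upper}
For every $r\in(0,\pi)$ and $\varepsilon>0$ there is a constant $C_{r,\varepsilon}$ such that $m(Y,\Delta)\le C_{r,\varepsilon}\,p^\varepsilon$ for all $p>q\ge0$, all $\Delta>0$ and all CARMA$(p,q)$ processes with $R_Y\Delta\le r$.
\end{thm}

From now on $\Delta=1$, $R_Y\le r<\pi$ and $r_1=(r+\pi)/2$. The letter $C$ denotes positive constants which depend only on $r$ and may change from one occurrence to the next. Define the real numbers $\kappa_j=2\sum_k\lambda_k^{2j}-2\sum_k\mu_k^{2j}$. Then $\kappa_0=2d$, $|\kappa_j|\le4pr^{2j}$, and for $|z|>r$
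\begin{equation}\label{UV}
V(z):=-\frac{H'(z)}{H(z)}=\sum_{j\ge0}\frac{\kappa_j}{z^{2j+1}},\qquad H(z)=z^{-2d}e^{U(z)},\qquad U(z):=\sum_{j\ge1}\frac{\kappa_j}{2j\,z^{2j}}.
\end{equation}
Partial fractions give $|V(z)|\le4p/(|z|-r)$. So $|H|$ varies by at most a bounded factor on the disc of radius $(r_1-r)/(2p)$ about any point with $|z|\ge r_1$. With Cauchy's estimate we obtain
\begin{equation}\label{crude}
|V(z)|\le Cp,\qquad|H^{(j)}(z)/H(z)|\le Cj!\,(Cp)^j,\qquad|z|\ge r_1.
\end{equation}

There are two cases, according to the size of the $\kappa_j$. When they are small we work in the frequency domain, with the aliases $H_k(z):=H(z+2\pi ik)$. The function $H$ is the Laplace transform of $h$ on $\Re z>r$, with $h(0)=0$ and $H(z)=O(z^{-2})$. Poisson summation and Proposition~\ref{acv} therefore give
\begin{equation}\label{poisson}
F(z):=\sum_{k\in\mathbb Z}H_k(z)=\sum_{j>m}h(j)e^{-jz},\qquad\Re z>r.
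\end{equation}
The first series defines $F$ as a meromorphic function of period $2\pi i$ on $\mathbb C$. A large deficiency forces $F$ to decay quickly. We limit the cancellation between the aliases by means of a Wronskian, a device familiar from the theorems of Borel and Cartan on sums of zero-free functions.

\begin{lem}\label{wr}
Let $n=2K+1$ and $W=\det(H_k^{(j)}/H_k)_{0\le j<n,\,|k|\le K}$. As $z\to\infty$, the function $z^{n(n-1)}W(z)$ has a finite limit of modulus at least one.
\end{lem}

\begin{proof}
In $\det(H_k^{(j)})$ replace the columns by successive divided differences at the points $z+2\pi ik$. This extracts the Vandermonde determinant of the numbers $2\pi ik$, which has modulus at least one. For $0\le j,l<n$ the new $(j,l)$ entry is asymptotic to
$$H^{(j+l)}(z)/l!\sim(-1)^{j+l}(2d)_{j+l}\,z^{-2d-j-l}/l!,$$
where $(x)_l=x(x+1)\cdots(x+l-1)$. Now $(2d)_{j+l}=(2d)_j(2d+j)_l$, and $(2d+j)_l$ is a monic polynomial of degree $l$ in $j$. Hence $\det((2d)_{j+l}/l!)=\prod_{j<n}(2d)_j\ge1$. Division by $\prod_kH_k\sim z^{-2dn}$ completes the proof.
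\end{proof}

\begin{prop}\label{small}
Suppose that the integer $K$ satisfies
\begin{equation}\label{hyp}
K\ge\max\{10,d,\log p\}\qquad\text{and}\qquad\sum_{j\ge1}|\kappa_j|K^{-2j}\le1.
\end{equation}
Then $m\le K^{C}$.
\end{prop}

\begin{proof}
By \eqref{UV} and \eqref{hyp},
\begin{equation}\label{far}
e^{-1}\le|z|^{2d}|H(z)|\le e\qquad\text{and}\qquad|V(z)|\le3\qquad\text{for }|z|\ge K.
\end{equation}
In particular $\sum_{|k|>K}|H_k(z)|\le C$ when $|\Im z|\le\pi+1$.

Put $\Lambda=7/(1+\cos r_1)$ and
$$\tau(x+iy)=x+3-\Lambda(1+\cos y),\qquad\Omega_s=\{z:\tau(z)>s\}.$$
The domains $\Omega_s$ are $2\pi i$-periodic and are horizontal translates of one another. The closure of $\Omega_0$ misses all the discs $|z-2\pi ik|\le r_1$, while $\tau(i\pi)=3$. It is here that we use $r<\pi$.

Each $z\in\Omega_s$ is the centre of a disc of radius $(\tau(z)-s)/(2\Lambda)$ contained in $\Omega_s$. Harnack's inequality states that a positive harmonic function $P$ on a disc of radius $\varrho$ satisfies $|\nabla\log P|\le2/\varrho$ at the centre. So if $P$ is positive and harmonic on $\Omega_s$, then for $z\in\Omega_s$ and $x\ge0$,
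\begin{equation}\label{harnack}
|\nabla\log P(z)|\le\frac{4\Lambda}{\tau(z)-s},\qquad\left|\log\frac{P(z+x)}{P(z)}\right|\le4\Lambda\log\left(1+\frac x{\tau(z)-s}\right).
\end{equation}

\emph{Step 1: choice of a domain.} By \eqref{Hh}, all the numbers $H_k(i\pi)$ have the sign $(-1)^d$. Thus \eqref{far} gives
$$|F(i\pi)|\ge|H_K(i\pi)|\ge e^{-1}((2K+1)\pi)^{-2K}\ge e^{-K^2}.$$
By \eqref{poisson}, $\sup_{\Omega_s}|F|$ is continuous in $s\ge0$ and tends to zero as $s\to\infty$. We can therefore fix $s\ge2$ such that
\begin{equation}\label{level}
\sup_{\Omega_s}|F|=e^{-K^2}.
\end{equation}

\emph{Step 2: $|H|\le\exp(K^C)$ on $\Omega_s$.} By \eqref{far} we need only consider $z\in\Omega_s$ with $|z|\le K$. Write $z+1/p=z_0+2\pi ik_0$, where $|\Im z_0|\le\pi$, $|z_0|\le K+1$ and $|k_0|\le K$. Let $E$ be the closed disc of radius $1/(4\Lambda p)$ about $z_0$. The concentric disc of twice that radius lies in $\Omega_s$, so $S:=\sum_{|k|\le K}H_k$ is bounded by $C$ there. By Cauchy's estimate and $\log p\le K$,
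\begin{equation}\label{Sder}
|S^{(j)}|\le\exp(K^C)\quad\text{on }E,\qquad0\le j\le2K.
\end{equation}

Let $\mathcal D$ be the Riemann sphere with the discs $|\zeta-2\pi ik|\le r_1$, $|k|\le K$, removed. By \eqref{crude}, the function $W$ of Lemma~\ref{wr} and all minors of its matrix are analytic on $\mathcal D$ and bounded there by $e^A$, where $A=K^C$. The domain $\mathcal D\setminus E$ contains $\{|\zeta|>7K\}$. By Lemma~\ref{wr} and the maximum principle there is a point $\zeta_1$ with $|\zeta_1|=14K$ and
$$\log|W(\zeta_1)|\ge-2K(2K+1)\log(14K).$$

Let $\omega$ be the harmonic measure of $\partial E$ in $\mathcal D\setminus E$. The disc of radius $1/\Lambda$ about $z_0$ lies in $\Omega_0$, so comparison with an annulus gives $\omega(z_0+1/(2\Lambda))\ge\log2/\log(4p)$. For $x\ge1/(2\Lambda)$ the point $z_0+x$ is at distance at least $x/(2\Lambda)$ from the boundary of $\mathcal D\setminus E$. Integrating Harnack's inequality along this ray as far as the circle $|\zeta|=14K$, and then along the circle, we find that $\omega(\zeta_1)\ge K^{-C}$. The maximum principle for $\log|W|$ gives
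$$\omega(\zeta_1)\bigl(A-\log\max_E|W|\bigr)\le A-\log|W(\zeta_1)|\le K^C.$$
Hence $|W(\zeta_0)|\ge\exp(-K^C)$ at some $\zeta_0\in E$.

The numbers $H_k(\zeta_0)$ solve the linear system
$$\sum_{|k|\le K}\frac{H_k^{(j)}(\zeta_0)}{H_k(\zeta_0)}\,H_k(\zeta_0)=S^{(j)}(\zeta_0),\qquad0\le j\le2K,$$
whose determinant is $W(\zeta_0)$. Cramer's rule and \eqref{Sder} give $|H_{k_0}(\zeta_0)|\le\exp(K^C)$. The points $\zeta_0+2\pi ik_0$ and $z$ are joined in $\Omega_s$ by a path of length at most $2/p$. By \eqref{crude}, the same kind of bound holds for $|H(z)|$.

\emph{Step 3: $|F|\le\exp(K^C)$ on $\Omega_{s-\eta}$, where $\eta=1/K$.} By Step~2 we can choose $C$ so that $P=K^C-\log|H|$ is positive and harmonic on $\Omega_s$. If $z\in\Omega_{s+\eta}$ and $|z|\le K$, then $K\le|z+2K|\le3K$, and \eqref{far} gives $P(z+2K)\le K^C$. Now \eqref{harnack} gives first $P(z)\le K^C$ and then $|V(z)|=|\nabla P(z)|\le K^C$. Together with \eqref{far}, this shows that $|V|\le K^C$ on all of $\Omega_{s+\eta}$.

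The function $e^{\Lambda\tau}$ is subharmonic, since $|\nabla\tau|\ge1$ and the Laplacian of $\tau$ is at least $-\Lambda$. Let $C_1\ge1$ be such that $|V|\le C_1p$ on $\Omega_0$. Then
$$\log|V|-2\log(C_1p)\bigl(1-e^{\Lambda(\tau-s-\eta)}\bigr)$$
is subharmonic on $\{s-1<\tau<s+\eta\}$. It is at most $0$ on the left boundary, is at most $C\log K$ on the right boundary, and tends to $-\infty$ at infinity. It is therefore at most $C\log K$ throughout. Where $|\tau-s|\le\eta$ we obtain
$$\log|V|\le C\log K+4\Lambda\eta\log(C_1p)\le C\log K,$$
because $\eta\log p\le1$. Integrating $V$ along horizontal segments of length $\eta$ extends the bound of Step~2 to $\Omega_{s-\eta}$. The bound for $F$ follows from its periodicity and the estimate after \eqref{far}.

\emph{Step 4: conclusion.} The map $z\mapsto e^{-z}$ sends $\Omega_{s-\eta}$ onto a Jordan domain with the origin removed. Let $G(z)$ be the Green function of this Jordan domain with pole at $0$, evaluated at $e^{-z}$. Then $G$ is positive and harmonic on $\Omega_{s-\eta}$, it vanishes on the boundary, and $G(z)-\Re z$ is bounded. As $\Omega_{s-\eta}$ is a translate of the fixed domain $\Omega_0$, we have $G\ge1/C$ on $\Omega_{s-\eta+1}$. Applying \eqref{harnack} on $\Omega_{s-\eta}$ with $x=1$ gives $G\ge K^{-C}$ on $\Omega_s$.

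By \eqref{poisson}, $F$ is an analytic function of $e^{-z}$ with a zero of order $m+1$ at the origin. The maximum principle and Step~3 give $\log|F|+(m+1)G\le K^C$ on $\Omega_{s-\eta}$. Comparison with \eqref{level} yields $(m+1)K^{-C}\le K^C+K^2$, as required.
\end{proof}

When some $\kappa_j$ is large we work in the time domain. We find a range of $t$ on which $h(t)$ either has constant sign or oscillates with a phase resembling a fractional power of $t$. Differences of high order, used as in P\'olya's work on integer-valued entire functions \citep{P15}, then show that $h$ cannot vanish at all the integers in this range.

\begin{prop}\label{large}
Consider a sequence of processes with $R_Y\le r$ and $p\to\infty$, along which the limits
$$\alpha_j=\lim\frac{\log|\kappa_j|}{\log p}\in[-\infty,1],\qquad j\ge0,$$
exist and at least one is positive. Then, for every $\varepsilon>0$, eventually $m<p^\varepsilon$.
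\end{prop}

\begin{proof}
Suppose not. Passing to a subsequence, we may assume that $h(t)=0$ for all integers $1\le t\le p^\varepsilon$.

Choose $0<\xi<\min\{\varepsilon,\sup_j\alpha_j\}$ so that the finite numbers among $(\alpha_j-\xi)/(2j+1)$, $j\ge0$, are distinct. This excludes only countably many $\xi$. Their supremum $\beta$ is positive and is attained at a unique index $\ell$. We may assume that $\kappa_\ell$ has constant sign. Put
$$T=\lfloor p^\xi\rfloor,\qquad\rho=(|\kappa_\ell|/T)^{1/(2\ell+1)}=p^{\beta+o(1)},\qquad N=\rho T.$$
For every fixed $X>0$,
\begin{equation}\label{dom}
\sum_{j\ne\ell}\frac{|\kappa_j|}{T\rho^{2j+1}}X^{j}\to0.
\end{equation}
Indeed each term tends to zero by the choice of $\ell$, and the terms with $(2j+1)\beta>1$ have a sum tending to zero because $|\kappa_j|\le4pr^{2j}$.

Integrating in \eqref{Hh} over $|z|=\rho$ gives
\begin{equation}\label{saddleint}
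h(Tx)=\frac{\rho^{1-2d}}{2\pi}\int_{-\pi}^\pi e^{Nf_p(y,x)+iy}\,dy,\qquad f_p(y,x)=xe^{iy}+\frac{U(\rho e^{iy})-2d\,iy}{N}.
\end{equation}
By \eqref{dom}, $f_p\to f$ uniformly on compact subsets of $\mathbb C^2$, where
$$f(y,x)=xe^{iy}-iy\quad(\ell=0),\qquad f(y,x)=xe^{iy}+\operatorname{sgn}(\kappa_\ell)\frac{e^{-2i\ell y}}{2\ell}\quad(\ell\ge1).$$

We use the saddle point method in the following form. Suppose that, on a compact interval $I$, the function $\Re f(\cdot,1)$ has a unique maximum at an interior point $y_0$, where $f_y(y_0,1)=0$ and $\Re f_{yy}(y_0,1)<0$. For large $p$ and $x$ in a fixed complex neighbourhood of $1$, the function $f_p(\cdot,x)$ has a unique critical point $y_p(x)$ near $y_0$. The critical value $\Psi_p(x)$ is analytic in $x$. It converges, with all its derivatives, to the corresponding critical value $\Psi(x)$ of $f$. For any real sequence $x_p\to1$,
\begin{equation}\label{laplace}
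\int_Ie^{Nf_p(y,x_p)+iy}\,dy=(c_0+o(1))N^{-1/2}e^{N\Psi_p(x_p)},\qquad c_0=e^{iy_0}\sqrt{\frac{2\pi}{-f_{yy}(y_0,1)}}.
\end{equation}
To see this, translate $I$ by $y_p(x_p)-y_0=o(1)$. The two connecting segments make a contribution which is exponentially smaller than the right-hand side. On the translated interval we have $\Re\{f_p(y_p(x_p)+v,x_p)-\Psi_p(x_p)\}\le-cv^2$ with a fixed $c>0$. Rescaling $v$ by $N^{-1/2}$ and using dominated convergence gives \eqref{laplace}.

If $\kappa_\ell>0$, which includes the case $\ell=0$, these conditions hold with $I=[-\pi,\pi]$, $y_0=0$ and $f_{yy}(0,1)=-(2\ell+1)$. Hence $h(T)\ne0$ for large $p$, a contradiction.

Suppose then that $\kappa_\ell<0$, so that $\ell\ge1$. The integral in \eqref{saddleint} is twice the real part of the integral over $I=[0,\pi]$. Here $\Re f(y,1)=\cos y-\cos(2\ell y)/(2\ell)$. Its stationary points, which include the endpoints of $I$, satisfy $(2\ell+1)y\equiv\pi$ or $(2\ell-1)y\equiv0$ modulo $2\pi$. Its values at these points are $(1+\frac1{2\ell})\cos y$ and $(1-\frac1{2\ell})\cos y$ respectively. Since
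$$(2\ell+1)\cos\frac\pi{2\ell+1}\ge2\ell+1-\frac{\pi^2}{6}>2\ell-1,$$
the unique maximum on $I$ is at $y_0=\pi/(2\ell+1)$. There $f_y=0$, and $f_{yy}=-(2\ell+1)e^{iy_0}$ has negative real part. So \eqref{laplace} applies, and
$$\Psi(x)=\left(1+\frac1{2\ell}\right)e^{iy_0}x^{2\ell/(2\ell+1)}.$$
For any sequence of integers $t$ with $t/T\to1$ we eventually have $h(t)=0$, and therefore
\begin{equation}\label{phase}
\operatorname{dist}\bigl(N\Im\Psi_p(t/T)+\arg c_0-\pi/2,\ \pi\mathbb Z\bigr)\to0.
\end{equation}

Fix an integer $k$ with $k\xi>\xi+\beta$. The number $\delta=\Im\Psi^{(k)}(1)$ is non-zero. Put $s=\lfloor T(N|\delta|)^{-1/k}\rfloor$, so that $s\to\infty$ and $s/T\to0$. Consider the $k$th difference of $N\Im\Psi_p(t/T)$ over $t=T,T+s,\ldots,T+ks$. By \eqref{phase} its distance from $\pi\mathbb Z$ tends to zero. By the mean value theorem it equals $N(s/T)^k(\delta+o(1))$, which tends to $1$ or $-1$. This is again a contradiction.
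\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
If the theorem fails, then since $m<p$ there is a sequence of processes with $R_Y\le r$, $p\to\infty$ and $m\ge p^\varepsilon$. By a diagonal argument we may assume that all the limits $\alpha_j$ exist. Proposition~\ref{large} shows that $\alpha_j\le0$ for all $j$.

Fix $\delta>0$ and take $K=\lceil p^\delta\rceil$. Then $d=\kappa_0/2\le K$ eventually. Each term of $\sum_{j\ge1}|\kappa_j|K^{-2j}$ tends to zero. So does the sum of the terms with $2j\delta>1$, because $|\kappa_j|\le4pr^{2j}$. Thus \eqref{hyp} holds for large $p$, and Proposition~\ref{small} gives $m\le\lceil p^\delta\rceil^C$. For $\delta<\varepsilon/C$ this contradicts $m\ge p^\varepsilon$.
\end{proof}

\begin{cor}\label{transition}
Let $M(p,r)$ be the largest value of $m(Y,\Delta)$ over all CARMA processes $Y$ of autoregressive order at most $p$ and all $\Delta>0$ with $R_Y\Delta\le r$.

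(a) If $0<r<\pi$, there is $c_r>0$ such that $\lfloor c_r\log p\rfloor\le M(p,r)\le C_{r,\varepsilon}\,p^\varepsilon$ for all $p\geq1$ and $\varepsilon>0$.

(b) If $r\ge\pi$, then $M(p,r)=p-1$.
\end{cor}

\begin{proof}
Part (a) combines Theorems~\ref{logthm} and~\ref{upper}. Part (b) follows from Theorem~\ref{collapse}.
\end{proof}

\section{Conclusions}

For CARMA$(p,q)$ processes with $p\ge2$ whose poles and zeroes have modulus at most $R$, the condition ``$\Delta$ sufficiently small'' of \citet{BFK12} can be replaced by $R\Delta\le t_{p,q}$. When $q\ge1$ or $p$ is even, no other value of $\Delta$ gives order $p-1$ for the whole class. The weaker conclusion that the order is at least $p-p^{o(1)}$ survives for every fixed $R\Delta<\pi$. At $R\Delta=\pi$ the moving average can disappear entirely.

Two questions are not settled here. For odd $p$ and $q=0$, Theorem~\ref{threshold} gives a sufficient range of $\Delta$ without identifying the exact one. For $r<\pi$, Corollary~\ref{transition} shows that $M(p,r)$ is unbounded and grows more slowly than any power of $p$, but we do not know whether its order is $\log p$.

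\end{document}
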